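\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Doubly exponential decay for abstract evolution equations with a superlinear delayed source: frictional and viscoelastic cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a nonzero solution of a damped second-order evolution equation can decay when its only delayed term is a source of order $q>1$, of definite sign, with delay $\tau$. For frictional damping, the energy of a nonzero solution tending to zero either has an exponential lower bound or is doubly exponentially small. In the second case, under an interpolation condition on the source, we prove that
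\[
\log E(t)=-\bigl(\Theta(t)+o(1)\bigr)\,q^{t/\tau},
\]
where $\Theta$ is positive, continuous and $\tau$-periodic. Thus no faster decay is possible. The condition holds for power sources in beams, plates, and waves in dimension at most three ($q\le3$ in dimension three). The small solutions of this second kind form a Lipschitz graph, and we determine the closure, up to scaling, of the set of their profiles $\Theta$. For memory kernels that are superpositions of exponentials with rates in a compact subset of $(0,\infty)$, and for bounded histories, a nonzero motion can decay faster than every exponential if and only if there are finitely many rates. The same law then holds for the energy without its memory term.
\end{abstract}

\section{Introduction}

Throughout, $H\ne\{0\}$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $A$ is a self-adjoint operator on $H$ with $A\ge c_A^2I$, $c_A>0$. We set $V=D(\sqrt A)$, $\|v\|_V=\|\sqrt Av\|$ and $\He=V\times H$. Given a delay $\tau>0$ and a bounded operator $C$ from a Hilbert space into $H$, our first model is
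\begin{equation}\label{p}
\left\{\begin{array}{ll}
u_{tt}(t)+Au(t)+CC^*u_t(t)=\nabla\psi_1(u(t))+\nabla\psi_2(u(t-\tau)),& t>0,\\
u(t)=f_0(t),& t\in[-\tau,0].
\end{array}\right.
\end{equation}
The history $f_0$ lies in $\X=C([-\tau,0];V)\cap C^1([-\tau,0];H)$, normed by $\max\|(f_0,f_0')\|_\He$. A solution is a function in $C([-\tau,\infty);V)\cap C^1([-\tau,\infty);H)$ that satisfies the equation in $V'$. We write $U=(u,u_t)$.

Fix $q>1$. We use the following hypotheses, where $K$ is a positive constant.

\medskip
\textbf{(A1)} The functionals $\psi_i:V\to\R$ have G\^ateaux derivatives represented by vectors $\nabla\psi_i(v)\in H$, with $\psi_i(0)=0$ and $\nabla\psi_i(0)=0$. For $\|v\|_V,\|z\|_V\le R$,
\[
\|\nabla\psi_1(v)-\nabla\psi_1(z)\|\le L(R)\|v-z\|_V,\qquad
\|\nabla\psi_2(v)-\nabla\psi_2(z)\|\le KR^{q-1}\|v-z\|_V,
\]
where $L(R)\to0$ as $R\to0$.

\textbf{(A2)} There is a norm on $V$ with $K^{-1}\|v\|\le\|v\|_X\le K\|v\|_V$ such that, for one fixed choice of sign,
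\[
\pm\langle\nabla\psi_2(v),v\rangle\ge K^{-1}\|v\|_X^{q+1},\qquad v\in V.
\]

\textbf{(A3)} There are $\kappa\in(1,q)$ and a lower semicontinuous norm $\|\cdot\|_Y$ on $V$, which may take the value $+\infty$, such that
\[
\|\nabla\psi_2(v)\|\le K\|v\|_X^{\kappa}\|v\|_Y^{q-\kappa},\qquad v\in V,
\]
and the finite energy solutions of $v_{tt}+Av=0$ satisfy $\|v\|_{L^{q+1}(0,1;Y)}\le K\|(v,v_t)(0)\|_\He$.

\medskip
The model case is $\nabla\psi_2(v)=\pm|v|^{q-1}v$ with $X=L^{q+1}$. The last condition in (A3) is automatic when $Y=V$. Hypotheses (A1) and (A2) are always in force, while (A3) is assumed only where stated.

Our second model has memory in place of friction:
\begin{equation}\label{vp}
\left\{\begin{array}{ll}
u_{tt}(t)+Au(t)-\int_0^\infty k(s)Au(t-s)\,ds=\nabla\psi_1(u(t))+\nabla\psi_2(u(t-\tau)),& t>0,\\
u(t)=f_0(t),& t\le0 .
\end{array}\right.
\end{equation}
Here $f_0:(-\infty,0]\to V$ is bounded and continuous, and its restriction to $[-\tau,0]$ belongs to $\X$. We consider kernels
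\begin{equation}\label{kernel}
k(s)=\int_\Sigma e^{-\zeta s}\,d\omega(\zeta),\qquad \int_0^\infty k(s)\,ds<1,
\end{equation}
where $\omega\neq0$ is a finite positive measure whose support $\Sigma$ is a compact subset of $(0,\infty)$.

Chellaoua, Boukhatem and Pignotti \cite{CBP} studied these systems with an additional linear feedback $\alpha(t)BB^*u_t(t-\tau)$, continuing the work \cite{PP} on undelayed sources. When the linear undelayed part is exponentially stable and $\alpha$ is suitably small, they prove that small data give global solutions with exponentially decaying energy. For $\alpha=0$, their energy for \eqref{p} is
\begin{equation}\label{E}
E(t)=\frac12\|U(t)\|_\He^2-\psi_1(u(t))+\frac12\int_{t-\tau}^t\|\nabla\psi_2(u(s))\|^2ds .
\end{equation}
In \cite{CBP} the delayed source is a perturbation to be controlled. We ask whether it can \emph{accelerate} the decay, and by how much. It disappears on linearizing at zero, but it dominates the equation as soon as the present state is much smaller than the past one. We take $\alpha=0$ to isolate this effect; Remark \ref{alpha} shows that some restriction on $\alpha$ is necessary.

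We call a solution \emph{fast} if $\|U(t)\|_\He=O(e^{-\lambda t})$ for every $\lambda>0$, and \emph{nontrivial} if it is not identically zero on $[-\tau,\infty)$. We show that a solution of \eqref{p} tending to zero is either fast or bounded below by an exponential. The main result, Theorem \ref{main}, states that under (A3) every nontrivial fast solution satisfies
\begin{equation}\label{law}
\log E(t)=-\bigl(\Theta(t)+o(1)\bigr)q^{t/\tau}\qquad\text{as }t\to\infty,
\end{equation}
for a positive, continuous, $\tau$-periodic function $\Theta$ depending on the solution. Such solutions exist. Up to scaling and uniform approximation, the only further constraint on $\Theta$ is that $q^{t/\tau}\Theta(t)$ be nondecreasing. For \eqref{vp}, nontrivial fast solutions exist exactly when $\Sigma$ is finite, and under (A3) they again obey \eqref{law}.

In the theory of delay equations, fast solutions are known as small or superexponential solutions. Henry \cite{Henry} proved that for linear autonomous systems in finite dimension they vanish after a finite time; see also \cite{HVL}. For scalar first-order equations with nondegenerate delayed feedback, Mallet-Paret \cite{MP} and Cao \cite{Cao} exclude them among solutions with a bounded number of sign changes per delay interval. A second-order argument of this type appears in \cite{CHKNT}. Here the delayed term is degenerate, and no count of sign changes is available. For abstract dissipative second-order equations without delay, the possible decay rates were classified by Ghisi, Gobbino and Haraux \cite{GGH}. Exact \emph{growth} rates for scalar equations dominated by a delayed term are obtained by comparison in \cite{AMR}. We know of no earlier lower bound for fast solutions of \eqref{p} or \eqref{vp}.

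The upper bound for fast solutions follows from Duhamel's formula, and their existence from the classical Lyapunov--Perron method. The difficulty is the lower bound, since oscillations can make the response to the source much smaller than the source itself. We multiply the equation by $u(t-\tau)$ and use the symmetry of $A$. This limits the loss due to oscillation: after $n$ delay intervals its logarithm is $O((q+1-\kappa)^n)$, which is negligible against $q^n$ when $\kappa>1$.

Several tools are borrowed. Following the quotient of a strong and a weak norm is in the spirit of Agmon and Nirenberg \cite{AN}. High powers of a cutoff are familiar from the test function method \cite{MiP}. The function $G$ below imitates the Green function of a superattracting fixed point \cite{Milnor}. Lemma \ref{vlemma} is close to the Laplace transform obstructions to controllability to rest in \cite{IP}.

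Section \ref{fric} treats system \eqref{p} and Section \ref{visco} treats system \eqref{vp}. Section \ref{ex} checks the hypotheses for beams, waves and plates.

\section{The frictional model: system \eqref{p}}\label{fric}

From now on, $K$ denotes constants that depend only on the equation, unless otherwise stated. We put
\[
\Box=\partial_t^2+A,\qquad r=q+1,\qquad r'=\frac{q+1}{q},\qquad \Lambda=\|CC^*\|+1,\qquad \mu=4\Lambda,\qquad \beta=q\mu .
\]
Fix $R_0>0$ with $L(R_0)\le\min\{1,c_A/2\}$. For $\|v\|_V\le R_0$ and $z\in V$,
\begin{equation}\label{psi1}
\|\nabla\psi_1(v)\|\le\|v\|_V,\qquad |\psi_1(v)|\le\tfrac14\|v\|_V^2,\qquad |\langle\nabla\psi_1(v),z\rangle|\le\|v\|\,\|z\|_V .
\end{equation}
The first two bounds are immediate from (A1). For the third we may assume $\|v\|_V<R_0$. Then, for small $\varepsilon>0$,
\[
|\psi_1(v+\varepsilon z)-\psi_1(v)-\psi_1(\varepsilon z)|=\Bigl|\int_0^1\langle\nabla\psi_1(sv+\varepsilon z)-\nabla\psi_1(sv),v\rangle ds\Bigr|\le\varepsilon\|z\|_V\|v\|,
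\]
and we divide by $\varepsilon$ and let $\varepsilon\to0$.

A nontrivial solution cannot vanish on a half-line. Indeed, if $u=0$ on $[n\tau,\infty)$ with $n\ge0$, the equation and (A2) give $u=0$ on $[(n-1)\tau,\infty)$, and we can iterate.

By a \emph{weight} we mean a function $w(s)=\eta(s)e^{\lambda s}$ on $[0,\infty)$, where $\lambda\ge\mu$ and $\eta\ge0$ is bounded, continuous and nondecreasing. Thus
\begin{equation}\label{weight}
w(s)\le e^{-\mu(\sigma-s)}w(\sigma),\qquad 0\le s\le\sigma .
\end{equation}
We write $|\cdot|_p$ for the norm of $L^p(0,\infty;H)$ or $L^p(0,\infty;\He)$, and $|\cdot|_{p,X}$, $|\cdot|_{p,Y}$ when the norm of $X$ or $Y$ is used instead. The variable of integration is always $s$, and $\bv=(v,v_t)$.

\begin{lemma}\label{lin}
Let $v\in C([0,\infty);V)\cap C^1([0,\infty);H)$, with $\Box v\in L^1(0,\infty;H)$ and $\bv(s)\to0$ as $s\to\infty$. For every weight $w$ and $1\le p\le\infty$,
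\begin{equation}\label{lin1}
|w\bv|_p\le\mu^{-1}|w\Box v|_p,\qquad |w\bv|_\infty\le|w\Box v|_p .
\end{equation}
If $Y$ is as in (A3), or if $Y=V$, then also
\begin{equation}\label{lin2}
|wv|_{r,Y}\le K|w\Box v|_{r'} .
\end{equation}
\end{lemma}

\begin{proof}
Let $S_0$ be the unitary group of $\Box v=0$ on $\He$. Duhamel's formula gives
\[
\bv(s)=-\int_s^\infty S_0(s-\sigma)(0,\Box v(\sigma))\,d\sigma .
\]
Then \eqref{lin1} follows from \eqref{weight}, Young's inequality and $\mu\ge1$.

For fixed $\sigma$ the integrand is a free solution in the variable $s$. By \eqref{weight}, Minkowski's inequality and the estimate for free solutions, for every integer $j\ge0$,
\[
\|wv\|_{L^r(j,j+1;Y)}\le K\int_j^\infty e^{-\mu(\sigma-j)}w(\sigma)\|\Box v(\sigma)\|\,d\sigma\le K\sum_{i\ge j}e^{-\mu(i-j)}\|w\Box v\|_{L^{r'}(i,i+1;H)} .
\]
Since $r'\le r$, Young's inequality for sequences yields \eqref{lin2}.
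\end{proof}

For a solution $u$ we set
\[
m(t)=\sup_{s\ge0}e^{\beta s}\|U(t+s)\|_\He,\qquad t\ge-\tau .
\]
If $m$ is finite, it is continuous, nonincreasing and tends to zero. We shall work at times $t\ge-\tau$ such that
\begin{equation}\label{small}
\|U(s)\|_\He\le R_0\quad\text{for all }s\ge t .
\end{equation}
We call $t$ \emph{admissible} if, in addition, $\Box u\in L^\infty(t,\infty;H)$. For a fast solution every large $t$ is admissible.

\begin{lemma}\label{two}
Let $u$ solve \eqref{p} with $m$ finite, and let $t$ satisfy \eqref{small}. Put $v=u(t+\cdot)$ and $v^+=u(t+\tau+\cdot)$.
\begin{enumerate}
\item If $w$ is a weight and $|w\bv^+|_p<\infty$, then
\begin{equation}\label{up}
|w\Box v^+|_p\le2\,|w\nabla\psi_2(v)|_p .
\end{equation}
\item Let $u$ be fast and $t$ admissible. Let $\chi\in C^2([0,\infty))$ be nonnegative and vanish near $0$. If $\chi+|\chi'|+|\chi''|\le w_1w_2$ for two weights $w_1,w_2$, then
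\begin{equation}\label{down}
\int_0^\infty\chi\|v\|_X^{r}\,ds\le K\,|w_1v^+|_{r}\,|w_2\Box v|_{r'} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The equation and \eqref{psi1} give $|w\Box v^+|_p\le\Lambda|w\bv^+|_p+|w\nabla\psi_2(v)|_p$. We may assume that the right side is finite. By \eqref{lin1} its first term is at most $\frac14|w\Box v^+|_p$, which proves \eqref{up}.

If $y,z\in C(V)\cap C^1(H)$ and $\Box y,\Box z\in L^1_{loc}(H)$, then
\[
\frac d{ds}\bigl(\langle y_t,z\rangle-\langle y,z_t\rangle\bigr)=\langle\Box y,z\rangle-\langle y,\Box z\rangle,
\]
as one sees by projecting on bounded spectral subspaces of $A$. Take $y=v^+$ and $z=\chi v$, and integrate. There are no boundary terms, so the equation gives
\begin{equation}\label{green}
\int_0^\infty\chi\langle\nabla\psi_2(v),v\rangle ds=\int_0^\infty\Bigl(\langle v^+,\Box(\chi v)-CC^*(\chi v)_t\rangle-\chi\langle\nabla\psi_1(v^+),v\rangle\Bigr)ds .
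\end{equation}
We have $\Box(\chi v)=\chi\Box v+2\chi'v_t+\chi''v$. By the third bound in \eqref{psi1}, the modulus of the right side is at most
\[
K\int_0^\infty w_1\|v^+\|\;w_2\bigl(\|\Box v\|+\|\bv\|_\He\bigr)ds .
\]
Now (A2), H\"older's inequality and \eqref{lin1} give \eqref{down}.
\end{proof}

\subsection{Two decay regimes for system \eqref{p}}

Let $u$ be nontrivial with $m$ finite, and let $t$ satisfy \eqref{small}. Apply \eqref{lin1} and \eqref{up} with $w=e^{\beta s}$ and $p=\infty$. Since $\|\nabla\psi_2(v)\|\le K\|v\|_V^q$, there is a constant $K_0$ such that
\begin{equation}\label{rec}
m(t+\tau)\le K_0^{q-1}m(t)\sup_{s\ge t}\|U(s)\|_\He^{q-1}\le K_0^{q-1}m(t)^q .
\end{equation}
Hence the continuous nondecreasing function $\gamma(t)=-\log(K_0m(t))$ satisfies $\gamma(t+\tau)\ge q\gamma(t)$. As $\gamma(t)\to\infty$, there is $c>0$, depending on $u$, with
\begin{equation}\label{gam}
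\gamma(t)\ge c\,q^{t/\tau}\quad\text{for large }t .
\end{equation}
In particular, $u$ is fast whenever $m$ is finite.

\begin{theorem}\label{dich}
Let $u$ be a nontrivial solution of \eqref{p} with $U(t)\to0$ in $\He$. Then either $u$ is fast, or
\begin{equation}\label{slow}
\liminf_{t\to\infty}\frac{\log E(t)}{t}\ge-2\|CC^*\| .
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi=\|U\|_\He$ and $y(t)=e^{\beta t}\phi(t)$. If $y$ is bounded, then $m$ is finite and $u$ is fast. Suppose that $y$ is unbounded.

By Duhamel's formula, $|\phi(t)-\phi(s)|\le\int_s^t\|\Box u\|$ for $0\le s\le t$. Hence, almost everywhere,
\begin{equation}\label{phi}
\phi'(t)\ge-\bigl(\|CC^*\|+o(1)\bigr)\phi(t)-K\phi(t-\tau)^q .
\end{equation}
Since $\beta\ge\Lambda+1$ and $\phi\to0$, there is $T\ge0$ such that $y'(t)\ge y(t)-\frac12y(t-\tau)$ for almost every $t\ge T$.

Choose $t_0\ge T$ with $y(t_0)=\max_{[-\tau,t_0]}y>0$. Suppose that there is a first time $t_1>t_0$ with $y(t_1-\tau)=2y(t_1)$. Then $y$ is nondecreasing on $[t_0,t_1]$, so $y(t_1)=\max_{[-\tau,t_1]}y>0$, a contradiction. Therefore $y$ is nondecreasing on $[t_0,\infty)$, and $\phi(t-\tau)\le e^{\beta\tau}\phi(t)$ there. Now \eqref{phi} gives $\phi'\ge-(\|CC^*\|+o(1))\phi$. By \eqref{psi1} we have $E\ge\frac14\phi^2$ for large $t$, and \eqref{slow} follows.
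\end{proof}

For a nontrivial fast solution we define
\[
G(t)=\lim_{n\to\infty}q^{-n}\gamma(t+n\tau)\in(0,+\infty],\qquad t\in\R .
\]
The limit exists because the sequence is nondecreasing as soon as $t+n\tau$ satisfies \eqref{small}. The function $G$ is nondecreasing and $G(t+\tau)=qG(t)$. Moreover, $G(t)\ge\gamma(t)$ under \eqref{small}.

The last term of \eqref{E} allows a pointwise comparison between $E$ and $\gamma$.

\begin{lemma}\label{comp}
For a nontrivial fast solution and all large $t$,
\[
2q\gamma(t-\tau)-K\le-\log E(t)\le2\gamma(t)+K .
\]
\end{lemma}

\begin{proof}
By \eqref{psi1} and \eqref{rec}, $E(t)\le m(t)^2+Km(t-\tau)^{2q}\le Km(t-\tau)^{2q}$. For the other bound, use \eqref{lin1} and \eqref{up} with $p=1$, and split the integral at $s=\tau$:
\[
m(t)\le2\int_0^\infty e^{\beta s}\|\nabla\psi_2(u(t-\tau+s))\|\,ds\le KE(t)^{1/2}+Km(t)^q .
\]
For large $t$ the last term is at most $m(t)/2$.
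\end{proof}

\subsection{The exact rate of fast solutions}

It remains to prove that $G$ is finite and continuous. For admissible $t$ we introduce a weak and a strong norm of the future of $u$:
\[
N(t)=|e^{\mu s}u(t+s)|_{r,X},\qquad P(t)=|e^{\beta s}\Box u(t+s)|_{r'} .
\]
The next estimate is the central one. It bounds the decay over the whole future by these two numbers. We write $G(t+)$ for the right limit of $G$.

\begin{pro}\label{key}
Assume (A3). For every nontrivial fast solution and every admissible $t$,
\begin{equation}\label{keyeq}
G(t+)\le\log\frac1{N(t)}+K\Bigl(1+\log^+\frac{P(t)}{N(t)}\Bigr),
\end{equation}
with $K$ independent of the solution and of $t$.
\end{pro}

\begin{proof}
Put $v_n=u(t+n\tau+\cdot)$ for $n\ge0$, and $\ell=1+\log^+(P(t)/N(t))$.

\emph{Step 1: the cutoff.} By \eqref{lin1}, $e^{\mu s}\|v_0(s)\|_X\le KP(t)$. Hence, for $h=c_0e^{-r\ell}$ with a small constant $c_0\in(0,1]$,
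\begin{equation}\label{h}
\int_0^{2h}e^{r\mu s}\|v_0(s)\|_X^r\,ds\le\tfrac12N(t)^r .
\end{equation}
Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $[0,h]$, $\eta=1$ on $[2h,\infty)$, $|\eta'|\le Kh^{-1}$ and $|\eta''|\le Kh^{-2}$. Define
\[
\delta=\frac2{q-\kappa},\qquad b_0=1,\qquad b_{n+1}=qb_n+\kappa\delta,\qquad a_n=b_n+\delta .
\]
Then $1\le a_n\le Kq^n$, and
\begin{equation}\label{exp}
b_{n+1}=\kappa a_n+(q-\kappa)b_n,\qquad ra_n-2=a_{n+1}+b_n .
\end{equation}
Set
\[
N_n=|\eta^{a_n}e^{\mu s}v_n|_{r,X},\qquad P_n=|\eta^{b_n}e^{\beta s}\Box v_n|_{r'} .
\]
These numbers are finite because $u$ is fast. They are positive by \eqref{lin1} and because $u$ vanishes on no half-line. We have $P_0\le P(t)$, and $N_0\ge N(t)/2$ by \eqref{h}.

\emph{Step 2: an upper bound for $P_{n+1}$.} By (A3), the first identity in \eqref{exp}, and $\beta=q\mu\ge\mu$,
\[
\eta^{b_{n+1}}e^{\beta s}\|\nabla\psi_2(v_n)\|\le K\bigl(\eta^{a_n}e^{\mu s}\|v_n\|_X\bigr)^\kappa\bigl(\eta^{b_n}e^{\beta s}\|v_n\|_Y\bigr)^{q-\kappa}.
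\]
Since $1/r'=q/r$, H\"older's inequality together with \eqref{up} and \eqref{lin2} gives
\begin{equation}\label{R1}
P_{n+1}\le KN_n^\kappa P_n^{q-\kappa}.
\end{equation}

\emph{Step 3: a lower bound for $N_{n+1}$.} Let $\chi=\eta^{ra_n}e^{r\mu s}$, which is of class $C^2$ since $ra_n>2$. By the second identity in \eqref{exp},
\[
\chi+|\chi'|+|\chi''|\le Kh^{-2}q^{2n}\eta^{ra_n-2}e^{r\mu s}=Kh^{-2}q^{2n}\bigl(\eta^{a_{n+1}}e^{\mu s}\bigr)\bigl(\eta^{b_n}e^{\beta s}\bigr).
\]
So \eqref{down} and $\|\cdot\|\le K\|\cdot\|_X$ yield
\begin{equation}\label{R2}
N_n^{q+1}\le Kh^{-2}q^{2n}N_{n+1}P_n .
\end{equation}

\emph{Step 4: iteration.} Let $\theta=q+1-\kappa$, so that $1<\theta<q$. Multiplying \eqref{R1} and \eqref{R2}, we find
\[
\frac{P_{n+1}}{N_{n+1}}\le Kh^{-2}q^{2n}\Bigl(\frac{P_n}{N_n}\Bigr)^{\theta}.
\]
Put $d_n=\log^+(P_n/N_n)$. Since $\log(1/h)\le K\ell$, we have $d_0\le K\ell$ and $d_{n+1}\le\theta d_n+K(\ell+n)$. Hence $d_n\le K\ell\theta^n$.

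Next put $x_n=\log(1/N_n)$. By \eqref{R2},
\begin{equation}\label{xn}
x_{n+1}\le qx_n+d_n+K(\ell+n)\le qx_n+K\ell\theta^n .
\end{equation}
Since $\theta<q$, dividing by $q^{n+1}$ and summing gives $q^{-n}x_n\le x_0+K\ell$.

Finally, $\eta$ vanishes on $[0,h]$, $h\le1$ and $\beta>\mu$, so $N_n\le Km(t+h+n\tau)$. Thus $\gamma(t+h+n\tau)\le x_n+K$, and $G(t+h)\le x_0+K\ell$. This implies \eqref{keyeq}.
\end{proof}

\begin{theorem}\label{main}
Let $u$ be a nontrivial fast solution of \eqref{p}.
\begin{enumerate}
\item There are $c_1,c_2>0$, depending on $u$, such that for large $t$
\[
\exp\bigl(-c_2(q+1)^{t/\tau}\bigr)\le E(t)\le\exp\bigl(-c_1q^{t/\tau}\bigr).
\]
\item If (A3) holds, there is a positive, continuous, $\tau$-periodic function $\Theta$, with $q^{t/\tau}\Theta(t)$ nondecreasing, such that
\[
\log E(t)=-\bigl(\Theta(t)+o(1)\bigr)q^{t/\tau}\qquad\text{as }t\to\infty .
\]
\end{enumerate}
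\end{theorem}

\begin{proof}
The upper bound in part 1 follows from \eqref{gam} and Lemma \ref{comp}. For the lower bound, note that the inequalities of (A3) always hold with $\kappa=0$ and $Y=V$. With this choice the preceding proof is valid up to \eqref{xn}, with $\theta=q+1$. For a fixed admissible $t$ it gives $\gamma(t+n\tau)\le x_n+K=O((q+1)^n)$. We conclude by the monotonicity of $\gamma$ and Lemma \ref{comp}.

Now assume (A3). By Proposition \ref{key} and the relation $G(t+\tau)=qG(t)$, the function $G$ is finite everywhere. On each compact interval it is an increasing limit of continuous functions, hence lower semicontinuous. Being nondecreasing, it is left-continuous.

To prove right-continuity, fix $t$ and put $t_n=t+n\tau$. For large $n$ we have
\begin{equation}\label{chain}
K^{-1}N(t_n)\le m(t_n)\le P(t_n)\le Km(t_{n-1})^q,\qquad P(t_{n+1})\le KN(t_n)^\kappa P(t_n)^{q-\kappa}.
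\end{equation}
The first chain follows from $\beta>\mu$, \eqref{lin1} and \eqref{up}. The last inequality is Step 2 above with $\eta\equiv1$. The first chain shows that
\[
\lim_{n\to\infty}q^{-n}\log\frac1{P(t_n)}=G(t),\qquad \liminf_{n\to\infty}q^{-n}\log\frac1{N(t_n)}\ge G(t).
\]
The last inequality in \eqref{chain} then gives
\[
\kappa\limsup_{n\to\infty}q^{-n}\log\frac1{N(t_n)}\le qG(t)-(q-\kappa)G(t)=\kappa G(t).
\]
So $\log(1/N(t_n))$ and $\log(1/P(t_n))$ both equal $q^nG(t)+o(q^n)$. Proposition \ref{key} at time $t_n$ now yields
\[
q^nG(t+)=G(t_n+)\le q^nG(t)+o(q^n),
\]
whence $G(t+)=G(t)$.

By Dini's theorem, $q^{-n}\gamma(\cdot+n\tau)\to G$ uniformly on $[0,\tau]$. Equivalently, $\gamma(t)=G(t)+o(q^{t/\tau})$. Lemma \ref{comp} gives the claim with $\Theta(t)=2q^{-t/\tau}G(t)$.
\end{proof}

\begin{remark}\label{alpha}\rm
The lower bounds can fail if the feedback $\alpha(t)BB^*u_t(t-\tau)$ of \cite{CBP} is added to the left side of \eqref{p}. Take $H=\R$, $A=B=C=1$, $\psi_1=0$, $\nabla\psi_2(u)=u^3$ and $f_0(s)=\varepsilon s^2$. Let $\alpha(t)=\frac12\varepsilon^2(t-\tau)^5$ on $[0,\tau]$ and $\alpha=0$ elsewhere. The two delayed terms cancel, and $u(t)=0$ for all $t\ge0$.
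\end{remark}

\subsection{Existence of fast solutions and their profiles}

We state the fixed point argument in a form that serves both models. Let $\A$ generate a $C_0$-group $S$ on a Hilbert space $\Z$, with $\|S(t)\|\le e^{\Lambda_0|t|}$. Let $F_1,F_2:\Z\to\Z$ vanish at $0$. Assume that their Lipschitz constants on the ball of radius $R$ are $o(1)$ and $O(R^{q-1})$, respectively, as $R\to0$. Consider
\begin{equation}\label{abs}
Z_t(t)=\A Z(t)+F_1(Z(t))+F_2(Z(t-\tau)),\qquad t>0 .
\end{equation}

\begin{lemma}\label{LP}
Let $b>\Lambda_0$ and $\|Z\|_b=\sup_{t\ge0}e^{bt}\|Z(t)\|$. There is $\rho>0$ with the following property. For each $\Psi\in C([-\tau,0];\Z)$ with $\Psi(0)=0$ and $\|\Psi\|_\infty\le\rho$, exactly one mild solution of \eqref{abs} satisfies $\|Z\|_b\le\rho$ and
\begin{equation}\label{hist}
Z(s)=\Psi(s)+S(s)Z(0),\qquad s\in[-\tau,0].
\end{equation}
It depends on $\Psi$ in a Lipschitz way, satisfies $\|Z\|_b\le K\|\Psi\|_\infty^q$, and decays faster than every exponential.
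\end{lemma}

\begin{proof}
Let $Z$ be continuous on $[0,\infty)$ with $\|Z\|_b\le\rho$, and extend it by \eqref{hist}. Since $b>\Lambda_0$, it is a mild solution if and only if
\begin{equation}\label{fix}
Z(t)=-\int_t^\infty S(t-s)\bigl[F_1(Z(s))+F_2(Z(s-\tau))\bigr]ds,\qquad t\ge0 .
\end{equation}
Denote the right side by $\mathcal T(Z,\Psi)$. Then $\mathcal T(0,0)=0$, and the arguments of $F_1,F_2$ have norm at most $K\rho$. For small $\rho$ this gives
\[
\|\mathcal T(Z,\Psi)-\mathcal T(\tilde Z,\tilde\Psi)\|_b\le\tfrac12\bigl(\|Z-\tilde Z\|_b+\|\Psi-\tilde\Psi\|_\infty\bigr).
\]
The contraction principle yields existence, uniqueness and $\|Z-\tilde Z\|_b\le\|\Psi-\tilde\Psi\|_\infty$.

Put $M(t)=\sup_{s\ge0}e^{bs}\|Z(t+s)\|$. Then $M(-\tau)\le K\|\Psi\|_\infty$ and $M(t)\to0$. For small $\rho$, \eqref{fix} gives $M(t)\le\frac12M(t)+KM(t-\tau)^q$ for $t\ge0$. The two remaining claims follow, the last one as in \eqref{gam}.
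\end{proof}

For \eqref{p} we take $\Z=\He$, $\A(u,v)=(v,-Au-CC^*v)$, $F_i(u,v)=(0,\nabla\psi_i(u))$, $\Lambda_0=\|CC^*\|$ and $b=\beta$. For $U_0\in\He$, let $\mathcal SU_0\in\X$ be the first component of $S(\cdot)U_0$ on $[-\tau,0]$. Every history splits uniquely as
\[
f_0=\varphi+\mathcal SU_0,\qquad \varphi\in\X_0:=\{\varphi\in\X:\ \varphi(0)=\varphi'(0)=0\},\quad U_0\in\He .
\]

\begin{theorem}\label{graph}
There are $\rho,\rho_0>0$ and a Lipschitz map $\Gamma:\{\varphi\in\X_0:\|\varphi\|_\X\le\rho\}\to\He$, with $\|\Gamma(\varphi)\|_\He\le K\|\varphi\|_\X^q$, such that each history $\varphi+\mathcal S\Gamma(\varphi)$ generates a fast solution of \eqref{p}. This solution is nontrivial if $\varphi\ne0$. Conversely, every fast solution with $\sup_{t\ge-\tau}\|U(t)\|_\He\le\rho_0$ arises in this way.
\end{theorem}

\begin{proof}
Apply Lemma \ref{LP} with $\Psi=(\varphi,\varphi')$ and put $\Gamma(\varphi)=Z(0)$. Nontriviality follows from the uniqueness of the splitting.

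For the converse, let $\rho_0\le R_0$. The first inequality in \eqref{rec}, at $t=-\tau$, gives $m(0)\le K\rho_0^{q-1}(\rho_0+m(0))$. For small $\rho_0$ we obtain $m(0)\le\rho$, and also $\|\varphi\|_\X\le K\rho_0\le\rho$. The uniqueness in Lemma \ref{LP} applies.
\end{proof}

Under the observability assumption of \cite{CBP}, all small histories give solutions that stay small and tend to zero. Near the origin of $\X$, the histories on the graph of $\Gamma$ then give fast solutions, and all the others give solutions satisfying \eqref{slow}.

Next we show that the periodic factor in \eqref{law} cannot be replaced by a constant.

\begin{theorem}\label{dense}
Assume (A3). Let $\Theta_*$ be positive, continuous and $\tau$-periodic, with $q^{t/\tau}\Theta_*(t)$ nondecreasing. Then there are numbers $\lambda_j\to\infty$ and nontrivial fast solutions of \eqref{p}, with histories tending to $0$ in $\X$, whose profiles satisfy $\Theta_j/\lambda_j\to\Theta_*$ uniformly.
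\end{theorem}

\begin{proof}
Let $G_*(t)=\frac12q^{t/\tau}\Theta_*(t)$. Mollifying $G_*$ and adding $\varepsilon q^{t/\tau}$ preserve monotonicity and the relation $G_*(t+\tau)=qG_*(t)$. By a diagonal argument we may therefore assume that $G_*$ is smooth and strictly increasing.

Fix $\xi\in D(A)\setminus\{0\}$. In this proof, constants may depend on $G_*$ and $\xi$. For large $\lambda$, let $u$ be the solution given by Theorem \ref{graph} for
\[
\varphi(s)=s^2e^{-\lambda G_*(s)}\xi .
\]
We have
\[
\|(\varphi,\varphi')(s)\|_\He+\|\Box\varphi(s)\|\le K\lambda^2e^{-\lambda G_*(s)},\qquad m(-\tau)\le K\|\varphi\|_\X\le K\lambda^2e^{-\lambda G_*(-\tau)} .
\]
On $[-\tau,0]$ the difference $u-\varphi=\mathcal SU(0)$ solves the linear damped equation. So $\|u-\varphi\|_V+\|\Box(u-\varphi)\|\le Km(0)$ there. Since $u_t$ is continuous across $0$, every $t\ge-\tau$ is admissible for large $\lambda$. By \eqref{lin1}, \eqref{up} and $qG_*(-\tau)=G_*(0)$,
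\[
m(0)\le P(0)\le Km(-\tau)^q\le K\lambda^{2q}e^{-\lambda G_*(0)} .
\]

Fix $t\in[-\tau,0)$. These bounds and the monotonicity of $G_*$ give
\[
m(t)\le P(t)\le K\lambda^{2q}e^{-\lambda G_*(t)} .
\]
On $[t,t+1/\lambda]$ we have $\|\varphi\|_X\ge c_te^{-\lambda G_*(t)}$ with $c_t>0$. There $u-\varphi$ is negligible, because $G_*(t)<G_*(0)$. Hence $N(t)\ge\frac12c_t\lambda^{-1}e^{-\lambda G_*(t)}$ for large $\lambda$. From $G(t)\ge\gamma(t)$ and Proposition \ref{key} we conclude that
\[
G(t)=\lambda G_*(t)+O(\log\lambda).
\]
Thus $G/\lambda\to G_*$ pointwise on $[-\tau,0)$, and also at $0$ since $G(0)=qG(-\tau)$. The functions are monotone and the limit is continuous, so the convergence is uniform on $[-\tau,0]$.
\end{proof}

\section{The viscoelastic model: system \eqref{vp}}\label{visco}

We keep the functional $E$ of \eqref{E}. The energy used in \cite{CBP} for \eqref{vp} also contains the term $\frac12\int_0^\infty k(s)\|u(t)-u(t-s)\|_V^2ds$. That term retains the early motion with an exponential weight, so it does not measure how fast the body comes to rest.

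Formula \eqref{kernel} defines $k$ on all of $\R$. Put $k_0=k(0)$, $\zeta_+=\max\Sigma$, $\check k(s)=k(-s)$ and
\[
\M v(t)=\int_0^\infty\check k(s)\,v(t+s)\,ds .
\]
For a fast solution, the memory turns out to be determined by the future of the motion.

\begin{lemma}\label{vlemma}
Let $u$ be a fast solution of \eqref{vp}. Then $\hat u(\zeta)=\int_\R e^{\zeta s}u(s)\,ds$ vanishes on $\Sigma$, and
\[
\int_0^\infty k(s)u(t-s)\,ds=-\M u(t),\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
Since $u$ is fast and its history is bounded, $\hat u$ is holomorphic for $\operatorname{Re}\zeta>0$, with values in the complexification of $V$. By Fubini's theorem,
\begin{equation}\label{split}
\int_0^\infty k(s)u(t-s)\,ds=\int_\Sigma e^{-\zeta t}\hat u(\zeta)\,d\omega(\zeta)-\M u(t).
\end{equation}
The term $\M u$ decays faster than every exponential. Test \eqref{vp} with $\xi\in D(A)$ and integrate over $(t,\infty)$. We find that
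\[
I(t)=\int_\Sigma e^{-\zeta t}\,d\omega_\xi(\zeta),\qquad d\omega_\xi=\zeta^{-1}\langle\hat u(\zeta),A\xi\rangle\,d\omega,
\]
also decays faster than every exponential. Its Laplace transform is therefore entire.

Outside $-\Sigma$ this transform equals $\int_\Sigma(\lambda+\zeta)^{-1}d\omega_\xi(\zeta)$, which tends to zero as $|\lambda|\to\infty$. By Liouville's theorem $I=0$. So all moments of $\omega_\xi$ vanish, and $\omega_\xi=0$. Since $A$ is onto and $\hat u$ is continuous, $\hat u=0$ on $\Sigma$. The identity now follows from \eqref{split}.
\end{proof}

\begin{theorem}\label{vmain}
Let $k$ be as in \eqref{kernel}.
\begin{enumerate}
\item If $\Sigma$ is infinite, the only fast solution of \eqref{vp} is $u\equiv0$.
\item If $\Sigma$ is finite, \eqref{vp} has nontrivial fast solutions with arbitrarily small, compactly supported histories. Every nontrivial fast solution satisfies part 1 of Theorem \ref{main}, and also part 2 if (A3) holds.
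\end{enumerate}
\end{theorem}

\begin{proof}
If $\Sigma$ is infinite, it has an accumulation point in $(0,\infty)$. By Lemma \ref{vlemma}, $\hat u\equiv0$. The Fourier transform of the integrable function $e^su(s)$ then vanishes, so $u\equiv0$.

From now on let $k(s)=\sum_{i=1}^Jk_ie^{-\zeta_is}$, with distinct $\zeta_i$.

\emph{Existence.} On $\Z=V\times H\times V^J$ consider the system
\begin{equation}\label{prony}
u_t=v,\qquad v_t=-A\Bigl(u-\sum_ik_iz_i\Bigr)+\nabla\psi_1(u)+\nabla\psi_2(u(t-\tau)),\qquad \partial_tz_i=u-\zeta_iz_i .
\end{equation}
Put $y=u-\sum_ik_iz_i$, and give $\Z$ the product norm in the variables $(y,v,z)$. In these variables the linear part is a bounded perturbation of the skew-adjoint operator $(y,v,z)\mapsto(v,-Ay,0)$. It therefore generates a group, and Lemma \ref{LP} applies with a large $b$.

In the variables $(u,v,z)$ take $\Psi=(\varphi,\varphi',0)$, with $\varphi\in\X_0$ small and nonzero. We obtain a solution of \eqref{prony} that decays faster than every exponential. It is nontrivial because $\|u-\varphi\|_\X\le K\|\varphi\|_\X^q<\|\varphi\|_\X$.

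The functions $e^{\zeta_is}$ are linearly independent on $(-\tau-1,-\tau)$. So we can extend $u$ continuously to $(-\infty,-\tau]$, vanishing for $s\le-\tau-1$ and of size $O(\|\varphi\|_\X)$, in such a way that
\[
\int_{-\infty}^0e^{\zeta_is}u(s)\,ds=z_i(0),\qquad i=1,\dots,J .
\]
Then $z_i(t)=\int_0^\infty e^{-\zeta_is}u(t-s)\,ds$ for $t\ge0$, and $u$ solves \eqref{vp}.

\emph{The rate.} Let $u$ be any nontrivial fast solution. We now take
\[
\Lambda=1+k_0+\zeta_++c_A^{-1}(k_0\zeta_++\zeta_+^2),\qquad \mu=4\Lambda,\qquad\beta=q\mu .
\]
Direct differentiation gives $(\M u)_{tt}=-k_0u_t+Qu$, where
\[
Qu(t)=\check k'(0)u(t)+\int_0^\infty\check k''(s)u(t+s)\,ds .
\]
By Lemma \ref{vlemma}, equation \eqref{vp} becomes
\begin{equation}\label{adv}
\Box(u+\M u)+k_0u_t=Qu+\nabla\psi_1(u)+\nabla\psi_2(u(t-\tau)),\qquad t>0 .
\end{equation}
The operators $\M$ and $Q$ involve only present and future values. Hence, as in Section \ref{fric}, $u$ vanishes on no half-line.

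We have $\check k(s)\le k_0e^{\zeta_+s}$, $\check k'(0)\le k_0\zeta_+$, $\check k''\le\zeta_+^2\check k$ and $\mu\ge\zeta_++4k_0$. So \eqref{weight} gives, for every weight $w$,
\begin{equation}\label{MQ}
|w\M v|_p\le\tfrac14|wv|_p,\qquad |wQv|_p\le(k_0\zeta_++\zeta_+^2)\,|wv|_p .
\end{equation}
The same bounds hold for $V'$-valued functions.

On $[0,\infty)$ the function $\Box u=-A\M u+\nabla\psi_1(u)+\nabla\psi_2(u(\cdot-\tau))$ is continuous in $V'$ and decays there faster than every exponential. Hence $\Box(u+\M u)=(I+\M)\Box u$. By \eqref{adv}, this last function is continuous in $H$ and decays in $H$ faster than every exponential. By \eqref{MQ} with $p=\infty$ and $w=e^{\lambda s}$, $\lambda\ge\mu$, we may invert $I+\M$ by its Neumann series, both in $V'$ and in $H$. Thus $\Box u$ is $H$-valued and decays in $H$ faster than every exponential.

We can now check both parts of Lemma \ref{two}, with the same notation. From \eqref{adv}, \eqref{MQ} and \eqref{lin1},
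\[
\tfrac34|w\Box v^+|_p\le\Lambda|w\bv^+|_p+|w\nabla\psi_2(v)|_p\le\tfrac14|w\Box v^+|_p+|w\nabla\psi_2(v)|_p ,
\]
which gives \eqref{up}. The right side of \eqref{green} is replaced by
\[
\int_0^\infty\Bigl(\langle v^++\M v^+,\Box(\chi v)\rangle-k_0\langle v^+,(\chi v)_t\rangle-\chi\langle Qv^++\nabla\psi_1(v^+),v\rangle\Bigr)ds .
\]
By \eqref{psi1}, \eqref{MQ}, H\"older's inequality and \eqref{lin1}, its modulus is at most $K|w_1v^+|_r|w_2\Box v|_{r'}$. This gives \eqref{down}.

The proofs of \eqref{rec}, Lemma \ref{comp}, Proposition \ref{key} and Theorem \ref{main} use the equation only through \eqref{up}, \eqref{down}, the decay of $\Box u$, and the fact that $u$ vanishes on no half-line. They therefore apply without change.
\end{proof}

\section{Examples}\label{ex}

Let $\Omega\subset\R^d$ be a bounded smooth domain and $H=L^2(\Omega)$. For $p,q>1$, $\nu_1\in\R$ and $\nu_2\ne0$, we take
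\[
\psi_1(u)=\frac{\nu_1}{p+1}\int_\Omega|u|^{p+1}dx,\qquad \psi_2(u)=\frac{\nu_2}{q+1}\int_\Omega|u|^{q+1}dx .
\]
The right side of the equations is then
\[
\mathcal F=\nu_1|u(t)|^{p-1}u(t)+\nu_2|u(t-\tau)|^{q-1}u(t-\tau).
\]
If $V\subset L^{2p}\cap L^{2q}$, then (A1) follows from H\"older's inequality, and (A2) holds with $X=L^{q+1}$. For $2q<\sigma\le\infty$, interpolation gives
\begin{equation}\label{interp}
\|\nabla\psi_2(u)\|\le|\nu_2|\,\|u\|_{L^{q+1}}^\kappa\|u\|_{L^\sigma}^{q-\kappa},\qquad \frac\kappa{q+1}+\frac{q-\kappa}\sigma=\frac12 .
\end{equation}
Here $\kappa\le\frac{q+1}2<q$, and $\kappa>1$ exactly when $\sigma>2(q+1)$.

\subsection{Clamped beam with a delayed power force}

Let $\Omega$ be an interval and $0\le a\in L^\infty(\Omega)$. Consider
\[
u_{tt}+u_{xxxx}+a(x)u_t=\mathcal F\quad\text{in }\Omega\times(0,\infty),\qquad u=u_x=0\quad\text{on }\partial\Omega .
\]
For constant $a$ this is the beam of \cite{CBP} without the linear delayed feedback; our $q$ is their $q-1$. Since $V=H_0^2\subset L^\infty$, \eqref{interp} gives (A3) with $Y=V$ and $\kappa=\frac{q+1}2$. Theorems \ref{dich}, \ref{main}, \ref{graph} and \ref{dense} hold for all $p,q>1$.

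\subsection{Wave equation with localized damping}

For $0\le a\in L^\infty(\Omega)$, consider
\[
u_{tt}-\Delta u+a(x)u_t=\mathcal F\quad\text{in }\Omega\times(0,\infty),\qquad u=0\quad\text{on }\partial\Omega .
\]
If $d\le2$, then $V=H_0^1$ embeds in every $L^\sigma$ with $\sigma<\infty$. So (A1)--(A3) hold with $Y=V$ for all $p,q>1$.

Let $d=3$ and $p,q\le3$. Finite energy solutions of the free Dirichlet wave equation satisfy
\[
\|v\|_{L^5(0,1;L^{10}(\Omega))}\le K\|(v,v_t)(0)\|_{H_0^1\times L^2};
\]
see \cite{BLP} or \cite[Theorem 1.1]{BSS}. We have $q+1\le5$ and $10>2(q+1)$. The $L^{10}$ norm is lower semicontinuous on $V$ by Fatou's lemma. Hence (A3) holds with $Y=L^{10}$.

In these cases, which include the cubic equation in dimension three, all the theorems of Section \ref{fric} apply. For $d\ge4$ and $p,q\le\frac d{d-2}$, hypotheses (A1) and (A2) still hold. There we obtain Theorems \ref{dich} and \ref{graph} and part 1 of Theorem \ref{main}, but we do not claim the exact law \eqref{law}.

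\subsection{Viscoelastic plate}

For $d=2$ and $k$ as in \eqref{kernel}, consider
\[
u_{tt}+\Delta^2u-\int_0^\infty k(s)\Delta^2u(t-s)\,ds=\mathcal F\quad\text{in }\Omega\times(0,\infty),\qquad u=\partial_nu=0\quad\text{on }\partial\Omega .
\]
Again $V=H_0^2\subset L^\infty$, so (A1)--(A3) hold for all $p,q>1$, and Theorem \ref{vmain} applies. For the kernel $k(s)=k_0e^{-\zeta s}$ used in the examples of \cite{CBP}, nontrivial fast solutions exist, and all of them obey \eqref{law}. For $k(s)=\int_1^2e^{-\zeta s}d\zeta$, no nonzero solution with bounded history is fast.

\end{document}
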